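# Instability of Greedy Bradley–Terry Learning from Replay Comparisons under Cyclic Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

APOLLO, a method for offline-to-online preference-based RL, compares new on-policy segments with random replay segments and refits a Bradley–Terry reward on all labels. Its guarantees assume Bradley–Terry labels. We study how far they extend to general preferences, in a tabular one-step model with a greedy policy and random querying. The label collected at buffer size $t$ has weight $t^a$, where $0\le a\le1$. With equal weights, on every three-segment preference cycle, the buffer almost surely fails to converge to the von Neumann winner, the mixture that no segment beats. When the unique winner is uniform on $m$ segments, we find the exact local threshold: convergence has probability zero for $a<(m-1)/(m+1)$, and the winner is locally attracting for larger $a$. We also construct four segments and offline data for which, with equal weights and high probability, a segment that beats all others is never played. The policy instead cycles in phases of doubly exponential length. Linear weights give convergence for every preference matrix with entries in $(0,1)$ and a unique winner, and no smaller exponent does.

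## 1 Introduction

Preference-based reinforcement learning (PbRL) usually fits a Bradley–Terry (BT) reward to pairwise labels and optimizes a policy against it (Bradley & Terry, 1952; Christiano et al., 2017). APOLLO (Anonymous, 2026) starts this procedure from offline data and continues it online. Each candidate comparison joins an on-policy *anchor* to a *partner* drawn from the whole replay buffer, and all labels enter the likelihood with equal weight.

The analysis of APOLLO assumes that one BT model generates the labels, and leaves human annotators to future work. A pool of annotators can have cyclic preferences even when each member follows a BT model. The standard target is then the von Neumann winner (Dudík et al., 2015).

Replay partners appear to suit this target. When both segments are drawn independently from one distribution, the BT fit ranks segments by their win rate against that distribution (Siththaranjan et al., 2024). A policy that maximizes its win rate against its own past is running fictitious play, whose average converges to equilibrium (Robinson, 1951). We therefore ask: ***Does learning from replay comparisons remain consistent when the labels do not follow a BT model?***

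The answer depends on how the labels are weighted. We study a tabular one-step version of the loop with an exactly greedy policy and label weights $t^a$, $0\le a\le1$. Querying is random unless stated otherwise. Our contributions are:

(i) **Instability.** With equal weights, on every three-segment cycle and from any admissible offline data, the buffer almost surely fails to converge to the von Neumann winner (Theorem 1).

(ii) **A sharp threshold.** If the unique winner is uniform on $m$ segments, the same failure occurs for every $a<(m-1)/(m+1)$. Above this value the winner is locally attracting (Theorems 1 and 2).

(iii) **A lost Condorcet winner.** On an explicit instance with equal weights, with high probability, a segment that beats all others is compared with each of them infinitely often and is never played. The $k$-th policy phase multiplies the elapsed time by $\exp(\Theta(2^k))$ (Theorem 3). APOLLO's query score, with identical ensemble members and one query per round, also never plays this segment (Proposition 1).

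(iv) **The weights that are needed.** The exponent $a=1$ is the only one in $[0,1]$ that gives almost-sure convergence for all preferences with a unique winner (Proposition 2 and Corollary 1).

## 2 Related Work

**Online preference learning.** Anonymous (2026) bounds prediction error through the coverage of the policy's comparisons, and Kim et al. (2026) study how on-policy sampling improves coverage. These analyses use BT labels. We keep the replay loop and drop that assumption.

**Reward models under general preferences.** Siththaranjan et al. (2024) relate BT fitting to the Borda count, an observation that we use in Proposition 2. Ge et al. (2024) and Gölz et al. (2025) give social-choice limitations of a single BT fit. Nash learning and self-play optimize the preference game directly (Munos et al., 2024; Swamy et al., 2024). We study repeated BT fits on data that the fits themselves generate.

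**Iterative dynamics.** The closest work on alignment is Chen et al. (2026). They show that fixed sampling can miss a Condorcet winner and that population-level iterative preference optimization can oscillate on rock–paper–scissors. Their instability concerns the current policy, with both responses drawn from one sampling distribution. Ours concerns the time average, with sampled labels that are never discarded.

Laslier & Laslier (2017) show that an urn reinforcing the winner of a random pair almost surely fails to converge when the tournament equilibrium has full support. Their obstruction is a quantity conserved in expectation. Ours is a repelling drift whose sign depends on the weights.

**Fictitious play and stochastic approximation.** We use the continuous-time argument for fictitious play (Harris, 1998) and the passage to differential inclusions (Benaïm et al., 2005). The use of noise to exclude convergence to an unstable point follows the idea of Pemantle (1990). Our drift is discontinuous, so we prove the required statements directly. Nonconvergent time averages in other game dynamics are studied by Gaunersdorfer & Hofbauer (1995).

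## 3 Background

**Preferences.** There are $m\ge3$ segments. Segment $i$ is preferred to $j$ with probability $P_{ij}\in(0,1)$, where $P_{ij}+P_{ji}=1$. The matrix $A_{ij}=P_{ij}-\frac12$ is skew-symmetric. The BT model is the special case $P_{ij}=\sigma(r_i-r_j)$, with $\sigma(s)=1/(1+e^{-s})$.

**Von Neumann winners.** For a distribution $x$ on segments, let
$$\operatorname{gap}(x)=\max_i(Ax)_i\ge0 .$$
A *von Neumann winner* is a distribution with zero gap. One exists by the minimax theorem. A *Condorcet winner* is a segment that beats every other with probability above $\frac12$. Under BT labels, von Neumann winners are exactly the reward-maximizing distributions.

We call $P$ *fully mixed* if its winner $x^\star$ is unique and has full support. Equivalently, a positive probability vector $x^\star$ spans $\ker A$. We call $P$ *balanced* if, in addition, $x^\star$ is uniform. Every three-segment cycle, meaning $A_{12},A_{23},A_{31}>0$, is fully mixed, with $x^\star\propto(A_{23},A_{31},A_{12})$.

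## 4 The Weighted Replay Loop

**Offline initialization.** We index time by the buffer size $t\ge t_0$. The buffer holds $n_i(t)$ copies of segment $i$, and $x(t)=n(t)/t$. Let $G_{ij}(t)$ be the total weight of labels in which $i$ beat $j$, and let $W=G+G^\top$. Offline data are *admissible* if $n_i(t_0)\ge1$ for all $i$ and $G_{ij}(t_0)>0$ for all $i\ne j$. The BT fit then exists and is unique up to a shift.

**Online rounds.** Round $t$ has four steps.

1. Fit $r(t)$ by maximizing $\sum_{i,j}G_{ij}(t)\log\sigma(r_i-r_j)$.
2. Play an anchor $I_t\in\arg\max_i r_i(t)$. Ties may be broken by any rule based on the past.
3. Draw a partner $J_t\sim x(t)$, obtain a label from $P$, and record it with weight $t^a$.
4. Add the anchor to the buffer.

APOLLO's likelihood corresponds to $a=0$, and step 3 is its random-querying baseline. Up to $O(t_0/t)$, $x(t)$ is the average of the policies played.

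**Why do the weights matter?** The fit satisfies
$$\sum_j\big[G_{ij}-W_{ij}\,\sigma(r_i-r_j)\big]=0\qquad\text{for every }i.\tag{1}$$
Let $\Delta$ denote the increment in round $t$, and let $\mathcal F_t$ contain the past and $I_t$. For $i\ne j$,
$$\mathbb E[\Delta G_{ij}\mid\mathcal F_t]=t^{a-1}P_{ij}\,\Delta(n_in_j).\tag{2}$$
At $a=1$ the right side telescopes, so the weighted data resemble independent pairs from the current buffer. For $a<1$, each segment's reward mixes its current advantage with older comparisons. Informally, playing a segment increases the share of its comparisons that reflect the current advantage, so the policy keeps it too long.

## 5 Theoretical Analysis

All proofs are in Appendix A.

**Theorem 1 (Instability).** *Let $P$ be fully mixed and let $\mu=\max_ix_i^\star$. Suppose that*
$$0\le a<\frac{1-\mu}{1+\mu}\qquad\text{and}\qquad(1-a)\Big(m-\frac1\mu\Big)<3 .$$
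*There is $c=c(P,a)>0$ such that, for all admissible offline data, $\limsup_t\operatorname{gap}(x(t))\ge c$ almost surely.*

**What Theorem 1 covers.** The second condition always holds when $m=3$, so equal weights fail on every three-segment cycle. It also holds for balanced preferences and their small perturbations. For balanced preferences the first condition reads $a<(m-1)/(m+1)$, and this range cannot be extended past its endpoint.

**Theorem 2 (Stability above the threshold).** *Let $P$ be balanced and let $(m-1)/(m+1)<a\le1$. There is $\varepsilon_1>0$ such that, if*
$$|x(t_0)-x^\star|\le\varepsilon_1\qquad\text{and}\qquad\Big|\frac{(1+a)G(t_0)}{t_0^{1+a}}-\frac{2P}{m^2}\Big|\le\varepsilon_1,$$
*then $x(t)\to x^\star$ with probability tending to one as $t_0\to\infty$.*

**A four-segment example.** Take segments $0,1,2$, indexed modulo 3, and a Condorcet winner $\star$, with
$$P_{k,k-1}=\tfrac12+h,\qquad P_{\star,k}=\tfrac12+g,\qquad 0<h<\tfrac12,\quad 0<g\le h/30 .$$
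For an integer $L$ and a multiple $t_0$ of $2^{3L}$, the offline buffer has proportions $x_1=x_2=2^{-L}$ and $x_\star=2^{-3L}$, with the rest on segment 0. The offline labels have unit weight and come from $Lt_0/2$ independent pairs, each consisting of two independent buffer draws.

Three equally likely BT annotators can produce such preferences. Let annotator $l$ give utilities $-2,0,2$ to segments $l-1,l,l+1$ and utility $0.01$ to $\star$. Then $h>0.09$ and $0<g\le0.0025$. In this case $\star$ also has the highest mean utility.

**Theorem 3 (A Condorcet winner that is never played).** *In this example, let $a=0$ and fix a sufficiently large $L$. With probability tending to one as $t_0\to\infty$, there are times $t_0=T_0<T_1<\cdots$ such that, for all $k\ge1$:*

1. *Only segments $k-1$ and $k$ are played in $[T_{k-1},T_k)$, and only $k$ in $[2T_{k-1},T_k)$.*
2. *$(L-3)2^k\le\log(T_k/T_{k-1})\le(L+3)2^k$.*

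*On the same event, $\star$ is compared with each other segment infinitely often.*

Hence $\operatorname{gap}(x(t))\ge g/2$ at all times, and its limit superior is $h$, the largest value possible.

**Comparison with active querying.** Replace step 3 by drawing $N_c\ge2$ independent partners and labeling the pair with the highest APOLLO score. When all ensemble members equal the BT fit, the score of $(i,j)$ is
$$H_{\rm bin}(p)+p(1-p)(e_i-e_j)^\top\Lambda_t^{-1}(e_i-e_j),\qquad p=\sigma(r_i-r_j).$$
Here $H_{\rm bin}$ is the binary entropy. The matrix $\Lambda_t$ is a positive multiple of the identity plus the terms $p(1-p)(e_i-e_j)(e_i-e_j)^\top$ of earlier online queries.

**Proposition 1 (The query score freezes the policy).** *In the same example, use this score with $a=0$, fixed $N_c\ge2$ and sufficiently large $L$. With probability tending to one as $t_0\to\infty$, $I_t=1$ for all $t$.*

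**Linear weights.** The last result shows that the lower bounds stop at $a=1$.

**Proposition 2.** *Let $a=1$. For every $P$ and all admissible offline data, $\operatorname{gap}(x(t))\to0$ in probability. If the winner $x^\star$ is unique, then $x(t)\to x^\star$ almost surely.*

**Corollary 1.** *An exponent $a\in[0,1]$ gives almost-sure convergence for every $m$ and every $P$ with a unique winner if and only if $a=1$.*

*Proof.* For $a<1$, take an odd $m>(1+a)/(1-a)$. Set $A_{k+1,k}=-A_{k,k+1}=\frac14$ around an $m$-cycle, with all other entries zero. The kernel equations $x_{k-1}=x_{k+1}$ force $x$ to be constant, so $P$ is balanced and Theorem 1 applies. The converse is Proposition 2. □

**Scope.** These results do not contradict the theorems of Anonymous (2026), whose Assumption 2 excludes cyclic preferences. They show that removing that assumption requires a change to the algorithm, even when the target is only the von Neumann winner of the averaged policy.

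## 6 Conclusion

In the tabular greedy loop, equally weighted replay comparisons repel the buffer from the equilibrium of every three-segment cycle. For balanced preferences on $m$ segments, local stability changes at the weight exponent $(m-1)/(m+1)$. Among exponents in $[0,1]$, only linear weighting works for all preferences with a unique winner.

## 7 Limitations

The model has no transition dynamics, function approximation or policy regularization. The threshold is shown to be sharp only for balanced preferences. Theorem 2 is local, and the critical exponent itself is not treated. We do not know whether the second condition of Theorem 1 can be removed. Proposition 1 covers one example with identical ensemble members, and Proposition 2 gives no rate.

# Appendix

## A Missing Proofs

We write $|\cdot|$ for the Euclidean norm, $\circ$ for the entrywise product and $e_i$ for the basis vectors. Constants $C,c>0$ depend only on $P$ and $a$ unless stated otherwise. Appendices A.1–A.3 share notation, as do A.4 and A.5.

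### A.1 Preliminaries

Besides the Azuma–Hoeffding inequality, we use three standard facts. In the first two, $M$ is a martingale started at zero with predictable variation $\langle M\rangle$.

**(F1)** If $|\Delta M|\le1$, then $\Pr(\exists t:M_t\ge s,\ \langle M\rangle_t\le w)\le e^{-s^2/(2w+2s)}$ (Freedman, 1975).

**(F2)** For $s,s'>0$, $\Pr(\exists t:M_t\ge s+s'\langle M\rangle_t)\le1/(1+ss')$ (Dubins & Savage, 1965).

**(F3)** Almost everywhere, the maximum of finitely many Lipschitz functions of time has the same derivative as each function attaining it.

**Coordinates.** Let $P$ be fully mixed, and put $\lambda=(1+a)/2$ and $\theta=(1-a)/2$. Define a lagged buffer by $\bar x(t_0)=x(t_0)$ and $\Delta\bar x=2\lambda(x-\bar x)/t$. Set
$$v=2\lambda G/t^{2\lambda},\qquad\delta=x-x^\star,\qquad z=\bar x-x^\star,\qquad H=v-2P\circ(\lambda xx^\top+\theta\bar x\bar x^\top).$$
The state is $\chi=(\delta,z,H)$, and $\varepsilon=|\chi|$. We also write $f=\delta-z$ and $y=\lambda\delta+\theta z$, so that $\lambda f=y-z$.

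Let $\xi_t=e_ie_j^\top$ when $i$ beats $j$ in round $t$. Its conditional mean is $P\circ(\nu x^\top+x\nu^\top)$ with $\nu=e_{I_t}$. Let $\tilde\xi_t$ be $\xi_t$ minus this mean. The sum of the entries of $v$ tends to one, so $v$ is bounded, and
$$\Delta v=2\lambda(\xi_t-v)/t+O(t^{-2}),\qquad\Delta x=(\nu-x)/(t+1).$$
On substituting into the definition of $H$, the terms in $\nu$ cancel. This gives
$$\Delta\chi=\chi'/t+(0,0,2\lambda\tilde\xi_t/t)+O(t^{-2}),$$
where
$$\delta'=\nu-x^\star-\delta,\qquad z'=2(y-z),\qquad H'=-2\lambda H+4\lambda\theta\,P\circ ff^\top.\tag{3}$$
In A.1–A.3, a prime denotes the derivative along (3), where $\nu$ may be any probability vector.

Normalize the fit by $\langle x^\star+y,r\rangle=0$ and put $\rho=r/4$. By strict concavity and the implicit function theorem, $\rho$ is a smooth function of $\chi$ near $0$, and it vanishes at $0$. Let $L_H$ be the Laplacian with edge weights $(H_{ij}+H_{ji})/2$, and define
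$$\eta_i=\frac1{4x_i^\star}\sum_j(H_{ij}-H_{ji}),\qquad\psi=\theta Az+\eta .$$

**Lemma 1 (Drift of the fitted reward).** *Near $\chi=0$, we have $\rho=Ay+\eta+O(\varepsilon^2)$, $\ \psi'=2(\theta\rho-\psi)+O(\varepsilon^2)$, and*
$$\rho_i'=\lambda\Big(1+\frac{\theta f_i}{x_i^\star}\Big)(A\nu)_i-\lambda\rho_i+\frac{\nu_i(\theta\rho_i-\psi_i)-\lambda(L_HA\nu)_i}{x_i^\star}+O(\varepsilon^2).\tag{4}$$

*Proof.* With $d=x^\star+y$, we have $v=2P\circ(dd^\top+\lambda\theta ff^\top)+H$. Since $\sigma(s)=\frac12+\frac s4+O(s^3)$, equation (1) becomes
$$d_i\rho_i+(L_H\rho)_i=d_i(Ay)_i+\lambda\theta f_i(Af)_i+x_i^\star\eta_i+O(\varepsilon^3).$$
Therefore
$$\rho_i=(Ay)_i+\eta_i+\frac{\lambda\theta f_i(Af)_i-y_i\eta_i-(L_H(Ay+\eta))_i}{x_i^\star}+O(\varepsilon^3).$$
This is the Taylor expansion of a smooth function, so the remainder has gradient $O(\varepsilon^2)$.

By (3), $y'=\lambda(\nu-x^\star-\delta)+2\lambda\theta f$, $\ f'=\nu-x^\star+O(\varepsilon)$, and $\eta'=-2\lambda\eta+O(\varepsilon^2)$. Differentiating the expansion gives the terms of (4) that contain $A\nu$, plus
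$$-\lambda(A\delta)_i+\lambda\Big(1+\frac{\nu_i}{x_i^\star}\Big)\big(\theta(Af)_i-\eta_i\big)+O(\varepsilon^2).$$
Substituting $\lambda\delta=y-\theta z$, $\lambda f=y-z$ and $Ay=\rho-\eta+O(\varepsilon^2)$ yields (4). Finally, $\psi'=2\theta(Ay-Az)-2\lambda\eta+O(\varepsilon^2)=2(\theta\rho-\psi)+O(\varepsilon^2)$. □

Let $V=\max_i\rho_i$. The normalization gives $V\ge0$ and $|\rho|\le CV$. Since $A$ is injective on zero-sum vectors, for small $\varepsilon$ we have
$$|y|\le C(V+|H|+\varepsilon^2),\qquad\varepsilon\le C(V+|z|+|H|).\tag{5}$$
Also $\mu\sum_i(V-\rho_i)\ge\sum_ix_i^\star(V-\rho_i)=V+O(\varepsilon^2)$. Hence
$$\sum_i\rho_i\le\beta V+C\varepsilon^2,\qquad\beta=m-1/\mu\ge0.\tag{6}$$

### A.2 Proof of Theorem 1

*Step 1 (a function with positive drift).* Let $\Psi=\sum_i\psi_i$ and
$$\Phi_j=\rho_j-\frac\Psi2-\sum_i\frac{\delta_i}{x_i^\star}\big(\theta\rho_j-\psi_i-\lambda(L_HA)_{ii}\big),\qquad\Phi=\max_j\Phi_j .$$
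For small $\varepsilon$, every $\Phi_j$ is the same increasing affine function of $\rho_j$, so the anchor attains $\Phi$.

Take $\nu=e_j$ with $\rho_j=V$. Then $(A\nu)_j=0$, so $\rho_j'=O(\varepsilon)$. Also $\operatorname{tr}(L_HA)=0$, because $L_H$ is symmetric. In $\Phi_j'$, the last fraction in (4) cancels against the part of $\delta'$ that comes from $\nu$. What remains is
$$\Phi_j'=(m\theta-\lambda)V-\Psi-\frac{\Psi'}2+O(\varepsilon^2)=(m\theta-\lambda)V-\theta\sum_i\rho_i+O(\varepsilon^2).$$
By (6), this is at least $\gamma V-C\varepsilon^2$, where $\gamma=\theta/\mu-\lambda$. The first hypothesis says that $\gamma>0$.

Fix a small $\varepsilon_0>0$. Since $\Delta\Phi\ge\Delta\Phi_{I_t}$, whenever $\varepsilon_t\le\varepsilon_0$ we have
$$\Delta\Phi\ge(\gamma V-C\varepsilon^2)/t-C/t^2+D_t,\qquad D_t=\frac{2\lambda}t\langle\nabla_H\Phi_{I_t},\tilde\xi_t\rangle.\tag{7}$$
The $D_t$ are martingale differences with $|D_t|\le C/t$. If $J_t\ne I_t$, reversing the label changes $D_t$ by
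$$\frac\lambda{2t}\Big(\frac1{x^\star_{I_t}}+\frac1{x^\star_{J_t}}\Big)+O(\varepsilon/t).$$
Thus $\operatorname{Var}(D_t\mid\mathcal F_t)\ge c/t^2$. When $\varepsilon_t>\varepsilon_0$, let $D_t=\pm1/t$ with an independent fair sign, and enlarge the filtration accordingly. Put $R_t=\sum_{s\ge t}D_s$.

*Step 2 (noise).* Define $H^\circ(t_0)=0$ and $\Delta H^\circ=2\lambda(\tilde\xi_t-H^\circ)/t$. Because $2\lambda\ge1$, $H^\circ(t)$ is a combination of the earlier $\tilde\xi_s$ with deterministic coefficients at most $C/t$. Let
$$\omega_t=|R_t|+|H^\circ(t)|+t^{-0.8}.$$
By Azuma–Hoeffding and Borel–Cantelli, $\mathbb E\omega_t\le Ct^{-1/2}$, and almost surely $\omega_t\le t^{-0.4}$ for large $t$.

With $b=|H-H^\circ|$, equations (3) and (5) give
$$t\Delta b\le-b+C|f|^2+C/t,\qquad t\Delta|z|\le-2|z|+C(V+b+\varepsilon^2+\omega).\tag{8}$$
The first inequality holds for all large $t$, and the second whenever $\varepsilon\le\varepsilon_0$.

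Let $E$ be the event that $\varepsilon_t\le\varepsilon_0$ for all large $t$. Since $z$ averages past values of $\delta$, the first inequality shows that $E$ occurs whenever $\limsup|\delta|$ is below a small constant. The gap is continuous and vanishes only at $x^\star$, so it suffices to prove $\Pr(E)=0$. Steps 3 and 4 are pathwise on $E$, for large $t$.

*Step 3 (summing the drift).* Let $F=|z|+Kb$, with $K$ large and then $\varepsilon_0$ small. By (5) and (8), $\varepsilon\le C(V+F+\omega)$ and $t\Delta F\le-F/2+C(V+\omega)$. Since $|\Delta F|\le C/t$,
$$t\Delta(F^2)\le-F^2/2+CV^2+Ct^{-0.8}.$$
Combine this with (7). For a large constant $K_0$ and small $\varepsilon_0$,
$$\Delta(\Phi-K_0F^2)\ge(\gamma V/2+F^2-Ct^{-0.8})/t+D_t .$$
The quantity $\Phi-K_0F^2$ is bounded and $\sum D_t$ converges. Hence $\sum(V+F^2)/t<\infty$, and $\Phi-K_0F^2\to0$ along a subsequence. Summing from $t$ to that subsequence, and using $F\le C(\varepsilon+\omega)$, gives
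$$\Phi(t)+R_t\le C(\varepsilon_t^2+t^{-0.8}).\tag{9}$$

*Step 4 (the state returns to the noise scale).* Let $s=(\theta\mathbf 1^\top Az)_+$. Since $\Phi=V-\Psi/2+O(\varepsilon^2)$, inequality (9) gives
$$V\le s/2+C(b+\varepsilon^2+\omega).$$
Together with $t\Delta z=2(y-z)$, Lemma 1 and (6), this yields
$$t\Delta s\le-(2-\theta\beta)s+C(b+\varepsilon^2+\omega).$$
By the second hypothesis, we can fix $\kappa$ with $\frac12<\kappa<\min\{1,2-\theta\beta\}$.

Put $\hat F=|z|+K_1s+K_2b$. Choose $K_1$ large, then $K_2$ large, then $\varepsilon_0$ small. The last two displays, (5) and (8) give $\varepsilon\le C(\hat F+\omega)$ and $t\Delta\hat F\le-\kappa\hat F+C\omega$. Consequently
$$\varepsilon_t\le O(t^{-\kappa})+C\omega_t+Ct^{-\kappa}\sum_{k<t}k^{\kappa-1}\omega_k,$$
where only the first constant is random. The last two terms have expectation $O(t^{-1/2})$. By Fatou's lemma,
$$\liminf_t\sqrt t\,\varepsilon_t<\infty\quad\text{almost surely on }E.\tag{10}$$

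*Step 5 (escape).* Fix $k>0$ and let $t$ be large. The bounds on $D_s$, the inequality $e^u\ge1+u+u^2/3$ for $|u|\le1$, and Hoeffding's lemma give
$$\mathbb E[e^{k\sqrt tR_t}\mid\mathcal F_t]\ge e^{ck^2},\qquad\mathbb E[e^{2k\sqrt tR_t}\mid\mathcal F_t]\le e^{Ck^2}.$$
Both hold for long finite sums, and the second supplies the uniform integrability needed to pass to the limit. By the Paley–Zygmund inequality,
$$\Pr\big(\sqrt tR_t\ge ck-(\log2)/k\mid\mathcal F_t\big)\ge\tfrac14e^{-Ck^2}.\tag{11}$$

Let $E_l$ be the event that $\varepsilon_t\le\varepsilon_0$ and $R_t\le C(\varepsilon_t+t^{-0.8})$ for all $t\ge l$. By (9), these events cover $E$ up to a null set. Lévy's zero–one law gives $\Pr(E_l\mid\mathcal F_t)\to1$ almost surely on $E_l$. However, (10) and (11), with $k$ large enough, keep this probability away from one for infinitely many $t$. Hence every $E_l$ is null. □

### A.3 Proof of Theorem 2

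*Step 1 (limit paths).* Call a Lipschitz solution of (3) near $0$ a *limit path* if, at almost every time, $\nu$ is supported on $\arg\max_i\rho_i$. By (F3), $V'=\rho_i'$ on this support. Since $\nu^\top A\nu=0$, equation (4) gives $V'=O(\varepsilon)$, and then $(A\nu)_i=O(\varepsilon)$ on the support. Averaging (4) against $\nu$ yields
$$V'=-\lambda V+m\theta\sum_i\nu_i^2\big(V-(Az)_i\big)+O(|H|+\varepsilon^2).$$
Let $U=\max_i(Az)_i$. The sum is at most $V-\langle\nu,Az\rangle+(U-V)_+$.

Put $\hat V=V+m\theta\langle\delta,Az\rangle$ and $\gamma_0=\lambda-m\theta$, which is positive by hypothesis. Since $\langle\delta,Az\rangle'=\langle\nu,Az\rangle+O(\varepsilon^2)$,
$$\hat V'\le-\gamma_0V+m(U-V)_++O(|H|+\varepsilon^2).$$
By (3) and Lemma 1,
$$U'\le2(V-U)+O(|H|+\varepsilon^2),\qquad|H|'\le-|H|+O(\varepsilon^2).$$

*Step 2 (a Lyapunov function).* Let $\alpha=\gamma_0/(2m)$ and
$$\mathcal L=\max\{\hat V,\ U/(1+\alpha),\ |H|^{2/3}\}.$$
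The vector $Az$ has zero sum, so $|z|\le CU$. By (5), $\varepsilon\le C\mathcal L$ near $0$, and hence $|H|+\varepsilon^2=O(\mathcal L^{3/2})$. There are three cases.

- If $\hat V$ attains the maximum, then $\hat V'\le-\gamma_0\mathcal L/2+O(\mathcal L^{3/2})$.
- If $U/(1+\alpha)$ attains it, then $U'\le-2\alpha\mathcal L+O(\mathcal L^{3/2})$.
- If $|H|^{2/3}$ attains it, then $|H|'\le-|H|+O(|H|^{4/3})$.

Thus $\mathcal L'\le-c\mathcal L$ along limit paths near $0$.

*Step 3 (the discrete process).* By the maximal Azuma–Hoeffding inequality and a union bound, with probability tending to one as $t_0\to\infty$,
$$\sup_{u\ge t}\Big|\sum_{t\le s<u}\tilde\xi_s/s\Big|\le t^{-0.4}\qquad\text{for all }t\ge t_0 .$$
Consider pieces of such trajectories on $[t,2t]$, with $t\to\infty$, interpolated in logarithmic time and stopped on leaving a small neighborhood of $0$. By Arzelà–Ascoli, every sequence of pieces has a uniformly convergent subsequence. Its limit is a limit path, because a segment that is not a maximizer in the limit is not played at nearby times.

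It follows that, uniformly over states near $0$,
$$\mathcal L(u)\le(t/u)^c\,\mathcal L(t)+o(1),\qquad t\le u\le2t,$$
as $t\to\infty$. For small $\varepsilon_1$ and large $t_0$, iterating over $t=2^kt_0$ keeps the state near $0$ and gives $\mathcal L\to0$. □

### A.4 Proof of Theorem 3

For $i\ne j$, let
$$w_{ij}(t)=Lt_0\,x_i(t_0)x_j(t_0)+\sum_{t_0\le s<t}\frac{\Delta(n_in_j)(s)}s .$$
By (2), $G_{ij}-P_{ij}w_{ij}$ is a martingale, counting the offline draws as its first steps. Its predictable variation is at most $w_{ij}$. Apply (F1) on each dyadic range of $w_{ij}$. With probability tending to one as $t_0\to\infty$,
$$|G_{ij}-P_{ij}w_{ij}|\le w_{ij}^{2/3}\qquad\text{for all }t\ge t_0\text{ and }i\ne j.\tag{12}$$
The rest of the proof is deterministic on this event. For an edge $e=(k,k-1)$ of the cycle, let $\varphi_e=\sigma(r_k-r_{k-1})-\frac12$. Let $e',e''$ be the other two edges, and let $w_{\min}$ be the smallest of the three weights.

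**Lemma 2 (The fit on a cycle).** *Suppose that $w_{\min}^{-1/3}\le\zeta$ and $\sum_{j\ne\star}W_{\star j}\le\zeta w_{\min}$, with $\zeta$ small. Then $|\varphi_e-h|\le2w_{\min}/w_e+O(\zeta)$, and*
$$\varphi_e\ge0\ \Rightarrow\ \frac2{w_e}\le(1+O(\zeta))\Big(\frac1{w_{e'}}+\frac1{w_{e''}}\Big),$$
$$\varphi_e\le0\ \Rightarrow\ \frac2{w_e}\ge(1-O(\zeta))\Big(\frac1{w_{e'}}+\frac1{w_{e''}}\Big).$$

*Proof.* The summand of (1) on edge $e$ is $w_e(h-\varphi_e+O(\zeta))$. By (1), these three summands agree up to $O(\zeta w_{\min})$. Hence there is a number $\kappa$ with
$$h-\varphi_e=\kappa/w_e+O(\zeta)\qquad\text{for all three edges.}$$
The three logits sum to zero, so some $\varphi_e\le0$. Therefore $h/2\le\kappa/w_{\min}\le2$, which proves the first claim.

The addition formula for $\tanh$ gives $\varphi_e(1+4\varphi_{e'}\varphi_{e''})=-\varphi_{e'}-\varphi_{e''}$. So $\varphi_e$ has the sign of
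$$2\varphi_e-\varphi_{e'}-\varphi_{e''}=\kappa\Big(\frac1{w_{e'}}+\frac1{w_{e''}}-\frac2{w_e}\Big)+O(\zeta).$$
Divide by $\kappa$ and bound $1/w_{\min}$ by the sum of the three reciprocals. □

*Step 1 (induction hypothesis).* Let $T_k$ be the first $t\ge T_{k-1}$ with $I_t\notin\{k-1,k\}$. Put $\tau_k=\log(T_k/T_{k-1})$ and $\tau_0=L$. We prove by induction that $T_k<\infty$ and
$$I_{T_k}=k+1,\qquad|\tau_k-2\tau_{k-1}|\le3.\tag{13}$$
In phase $k$, write $p=k-1$, $q=k+1$, and
$$S=T_{k-1},\quad\tau=\tau_{k-1},\quad\alpha=e^{-\tau/10},\quad N=n_k(S),\quad Q=n_q(S).$$
Denote the edge weights by $X=w_{kp}$, $Y=w_{qk}$ and $Z=w_{pq}$. The hypothesis at time $S$ is
$$S-n_p\le\alpha^3S,\qquad\frac{n_\star}\alpha\le Y\le\min\{\alpha Q,\tau N\},\qquad Y\le X\le\alpha S,\qquad\Big|\frac ZQ-\tau\Big|\le1.\tag{14}$$
For $k=1$ and large $L$, it follows by substituting the offline proportions. Below, $o(1)$ tends to zero as $L\to\infty$, uniformly in $k$.

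Consider times $S\le t\le\min\{T_k,Se^{3\tau}\}$. The earlier $\tau_l$ grow by a factor of at least $1.9$ per phase, so
$$\sum_{j\ne\star}w_{\star j}\le n_\star(\tau_0+\dots+\tau_{k-1}+3\tau+1)\le6\tau n_\star.\tag{15}$$
All three edge weights are at least $n_\star/\alpha$. Hence Lemma 2 applies with $\zeta=\alpha^{1/3}$.

Let $u$ and $v$ be the sums of $1/s$ over the rounds $s\in[S,t)$ that play $k$ and $p$, respectively. Then $u+v=\log(t/S)+O(1/S)$, and
$$Y=Y(S)+Qu,\qquad Z=Z(S)+Qv,\qquad X\ge X(S)+Su/2+Nv.\tag{16}$$
We also have $X(S)\ge(2-O(\zeta))Y(S)$. This is immediate for $k=1$. For $k\ge2$, it follows from Lemma 2, since $I_S=k$ and $Y(S)\le\alpha Z(S)$. As $N,Q\le\alpha^3S$, we get $X\ge1.9Y$ throughout.

*Step 2 (segment $p$ is soon abandoned).* If $I_t=p$, then $\varphi_{kp}\le0$, so $X\le(2+O(\zeta))Y$. By (14) and (16),
$$Su/4+Nv\le O(\zeta)Y(S)=O(\zeta\tau)N .$$
Thus $p$ is played only up to time $S(1+O(\zeta\tau))$. Throughout the phase, therefore,
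$$v=O(\zeta\tau),\qquad n_p=S(1+O(\zeta\tau)),\qquad X=S(u+o(1)).$$

*Step 3 ($\star$ is not played).* By (14) and (16), $Y\le\alpha Z+2\alpha^3X$. Lemma 2 shows that the heavier of $X$ and $Z$ has fitted margin at least $h/2$. For $k=1$ we have $X\ge Z$, since $X(S)=Z(S)$ and $N=Q$. So some $j\in\{p,q\}$, with $j=p$ when $k=1$, satisfies
$$\sigma(\max_ir_i-r_j)\ge\tfrac12+\tfrac h2 .$$
The offline data and the earlier phases give $w_{\star p}\ge n_\star(\tau_{k-1}-1)$. For $k\ge2$, they also give $w_{\star q}\ge n_\star(\tau_{k-2}-1)$. By (13) and (15), $j$ accounts for at least $1/13$ of $\sum_{i\ne\star}w_{\star i}$.

If $\star$ had the highest reward, equation (1) for $\star$ and (12) would give $g\ge h/26-o(1)$. This contradicts $g\le h/30$.

*Step 4 (length of the phase).* If $I_t=k$, then $\varphi_{qk}\le0$. Hence $Y\le(2+O(\zeta))Z$ and $u\le2\tau+2+o(1)$. With Steps 2 and 3, this shows that the phase ends before $Se^{3\tau}$, that $\tau_k\le2\tau+2+o(1)$, and that $I_{T_k}=q$.

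At time $T_k$ we have $\varphi_{qk}\ge0$, so
$$2/Y\le(1+O(\zeta))(1/X+1/Z).$$
Since $X\ge1.9Y$, this forces $Y\ge Z$, and hence $u\ge1$. Then $Y/X\le4\alpha^3$ by (16), and the same inequality gives $Y\ge(2-O(\zeta))Z$. Thus $u\ge2\tau-2-o(1)$, which proves (13).

*Step 5 (renewing the hypothesis).* In the next phase, $(X,Y,Z,N,Q)$ is replaced by $(Y,Z,X,Q,n_p)$, evaluated at $T_k$. The new value of $\alpha$ is within a factor $e^{0.3}$ of $\alpha^2$. At time $T_k$ we have shown that
$$T_k-n_k\le2e^{-\tau_k}T_k,\qquad(\tau-1)Q\le Z\le(\tau+2)Q,\qquad Z\le Y\le4\tau Q,\qquad X/n_p=\tau_k+o(1).$$
Together with $n_\star/\alpha^2\le Q\le\alpha^3S$ and $n_p\ge S/2$, these give every part of (14) for phase $k+1$.

Step 2 proves the first assertion of the theorem, and iterating (13) proves the second. Each $w_{\star j}$ diverges, so by (12) every pair $\{\star,j\}$ is labeled infinitely often. □

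### A.5 Proof of Proposition 1

For $j\ne1$, let $M_j$ count the online labels of the pair $\{1,j\}$, and write $n_j=n_j(t_0)$. Redefine $w_{ij}$ as its offline value plus the realized number of online labels of that pair. Conditioning on the selected pair before each label shows that (12) again holds with probability tending to one.

Draw partners as uniform positions in the buffer. Call a round *$j$-exceptional* if all $N_c$ positions are offline and one of them holds $j$. These events are independent across rounds, and their expected number is at most
$$\sum_{t\ge t_0}N_c\frac{n_j}t\Big(\frac{t_0}t\Big)^{N_c-1}\le\Big(2+\frac{N_c}{t_0}\Big)n_j .$$
By Chebyshev's inequality, with probability tending to one there are at most $3n_j$ such rounds for each $j$.

Suppose inductively that only segment 1 has been played and that $M_j\le4n_j$ for all $j\ne1$. Then $w_{10},w_{02}\ge Ln_2/2$ and $L2^Ln_\star\le w_{21}\le5n_2$. The total weight of $\star$ is at most $(L+4)n_\star$, and all but an $O(1/L)$ fraction of it is against segment 0. Lemma 2 and (1) give, as $L\to\infty$,
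$$\varphi_{10},\varphi_{02}=h+o(1),\qquad\sigma(r_\star-r_0)=\tfrac12+g+o(1).$$
So all differences $r_1-r_j$ lie in a fixed compact subset of $(0,\infty)$, and the anchor is again 1.

A candidate with partner 1 has score $\log2$. A candidate with partner $j$ has entropy at most $\log2-c$. Its information term is at most $C/M_j$, because $\Lambda_t\succeq cM_j(e_1-e_j)(e_1-e_j)^\top$. Once $M_j$ exceeds a constant, the pair $\{1,j\}$ is therefore selected only in $j$-exceptional rounds. Thus $M_j\le3n_j+C\le4n_j$ after the current round, for large $t_0$. □

### A.6 Proof of Proposition 2

*Step 1 (concentration).* By (2), for $i\ne j$, $G_{ij}-P_{ij}n_in_j$ is a constant plus a martingale $M$. For $t\le T$, its predictable variation is at most $tn_in_j\le T^2n_i(t)$. By (F2), for all $\eta,K>0$,
$$\Pr\big(\exists t\le T:\ |M_t|\ge\eta T(K+n_i(t))\big)\le2/(1+\eta^2K).$$
The same holds for $G_{ji}$.

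Fix a set $\mathcal S$ and a time $t_1\ge t_0$. Let $E$ be the event that the segments of $\mathcal S$ are played infinitely often and no others are played from time $t_1$ on. Countably many such events cover the sample space. Condition on one of positive probability. For fixed $\alpha\in(0,\frac12)$, $i\in\mathcal S$ and $j\ne i$,
$$G_{ij}=P_{ij}n_in_j+o(tn_i),\qquad G_{ji}=P_{ji}n_in_j+o(tn_i),\tag{17}$$
uniformly on $[\alpha T,T]$, in probability as $T\to\infty$.

*Step 2 (bounded rewards on $\mathcal S$).* Sort $\mathcal S$ by reward at time $T$ and cut it between two neighbors whose rewards differ by $s$. One part has buffer count at least $T/3$. Sum (1) over the other part. Its internal terms cancel, and (17) makes the terms outside $\mathcal S$ negligible. The terms across the cut give $\sigma(s)\le\max_{i,j}P_{ij}+o(1)$. So, with probability tending to one, the rewards in $\mathcal S$ span at most a constant $B$.

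*Step 3 (every segment is played infinitely often).* Suppose that $j\notin\mathcal S$. Generate each partner from a uniform buffer position, and let it win if an independent uniform variable $U_t$ is below $P_{J_tI_t}$. Call a round *old* if the position is at most $t_1$. Consider the event that:

- every old round in $[\alpha T,T)$ has $U_t<\min_{i,k}P_{ik}$;
- some round in $[T/2,T)$ draws a fixed offline copy of $j$;
- the old rounds in $[T^{1/3},\alpha T)$ have total weight at most $2t_1\alpha T$.

Rounds are old independently, with probability $t_1/t$. The first two conditions therefore hold together with probability bounded below in $T$. The third is independent of them and has probability at least $\frac12$ by Markov's inequality. The event is independent of the history before $T^{1/3}$, so its probability given $E$ is also bounded below for large $T$.

On this event and $E$, we have $\sum_{k\ne j}G_{kj}\le3t_1\alpha T$, and $G_{ji}\ge T/2$ for some $i\in\mathcal S$. Equation (1) for $j$ reads
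$$\sum_{k\ne j}G_{jk}\sigma(r_k-r_j)=\sum_{k\ne j}G_{kj}\sigma(r_j-r_k).$$
Hence $\sigma(r_i-r_j)\le6t_1\alpha$. For small $\alpha$ this gives $r_j>r_i+B$. By Step 2, $I_T\notin\mathcal S$ with positive probability given $E$, a contradiction.

*Step 4 (fictitious play).* Now (17) holds for all $i$. Dividing (1) by $tn_i$ gives
$$(Px)_i=\sum_jx_j\sigma(r_i-r_j)+o(1).\tag{18}$$
The sum is the same increasing function of $r_i$ for every $i$. So the anchor maximizes $(Ax)_i$ up to $o(1)$, uniformly on $[\alpha T,T]$.

Take any sequence of trajectories along which this error vanishes. The paths $s\mapsto n(\lfloor sT\rfloor)/T$ have a Lipschitz subsequential limit $N(s)$ on $[\alpha,1]$. Almost everywhere, $N'$ is a probability vector supported on the maximizers of $AN$. By (F3),
$$\big(\max_i(AN)_i\big)'=N'^\top AN'=0.\tag{19}$$
Thus $\operatorname{gap}(x(T))\le\alpha/2+o(1)$ in probability, and $\alpha$ is arbitrary.

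*Step 5 (a unique winner).* By Azuma–Hoeffding and Borel–Cantelli, almost surely $G_{ij}=P_{ij}n_in_j+o(t^2)$ for $i\ne j$. So (18) holds pathwise for segments whose buffer share is bounded below. Step 4 also gives $\liminf_t\operatorname{gap}(x(t))=0$ almost surely.

For every skew-symmetric $A$, some $x\ge0$ satisfies $Ax\le0$ and $x-Ax>0$ (Tucker, 1956). By uniqueness, $(Ax^\star)_j<0$ outside the support of $x^\star$. Hence, for small $\alpha$, every maximizer of $Ax$ has share bounded below whenever $\operatorname{gap}(x)\le2\alpha$.

Take times $T\to\infty$ with $\operatorname{gap}(x(T))\le\alpha$, and a limit $N$ as above on $[1,2]$. While the gap is below $2\alpha$, a nonmaximizer with $N_i>0$ is not played, by (18). A segment with $N_i=0$ has $N_i'=0$ almost everywhere. So (19) holds on all of $[1,2]$, and
$$\operatorname{gap}(x(t))\le\alpha T/t+o(1),\qquad T\le t\le2T .$$
Iterating from one large such $T$ gives $\limsup_t\operatorname{gap}(x(t))\le\alpha$. Since $\alpha$ is arbitrary and the winner is unique, $x(t)\to x^\star$. □
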